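\documentclass{scrartcl}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\BigO}[1]{\mathcal{O}\left(#1\right)}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\tv}{\mathbf{t}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\NE}{\mathcal{NE}}
\newcommand{\Data}{\mathcal{D}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Class}{\mathfrak{G}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\Match}{\mathcal{M}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cmin}{C_{\mathrm{min}}}
\newcommand{\dmax}{D_{\mathrm{max}}}
\newcommand{\rhomin}{\rho_{\mathrm{min}}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\maj}{maj}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
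\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{From Behavior to Equilibria: A Sharp Payoff Threshold for Exact Recovery in Linear Influence Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider learning the exact set of pure-strategy Nash equilibria (PSNE) of a linear
influence game, with $n$ players and in-degree at most $k$, from noisy joint actions.
Earlier work states that $\BigO{\poly(k)\log n}$ samples are enough when equilibrium
payoffs are positive. We show that positivity does not suffice, and we find the payoff
condition that does. Call a player a \emph{swing player} if at some equilibrium it earns
less than half of its largest possible payoff. At a fixed signal level, a game without swing
players is learned from $\Theta(\log n)$ samples in time $\BigO{n^2\log n}$, whatever its
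in-degree. If one half is replaced by any smaller constant, then $2^{\Omega(n)}$ samples are
needed already for $k=2$. For games with $s\ge1$ swing players, $k\ge3$ and
$2^{sk}\le\sqrt n-2$, we learn a game with the true PSNE set from $\BigO{k2^{sk}\log n}$
samples in time $n^{k+\BigO{1}}$, and we show that every method needs
$\Omega(k(2^k-1)^s\log n)$ samples. The two bounds agree up to an absolute constant when
$s\le 2^k$.
\end{abstract}

\section{Introduction and Related Work}
\label{sec:introduction}
When legislators, firms or other self-interested agents respond to each other's choices, the
outcomes that can persist are the Nash equilibria of the game they play. Graphical games
\cite{kearns01} describe such interactions compactly. The \emph{linear influence games} of
Irfan and Ortiz \cite{irfan14} are a subclass that has been used, for example, to identify
influential senators. An analyst usually sees the votes but not the payoffs, and so Honorio and
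Ortiz \cite{honorio15} posed the problem of learning a game from joint actions. The sample
complexity of maximum likelihood for this problem was studied by Honorio \cite{honorio16}.

Ghoshal and Honorio \cite{gh16} asked for an efficient method that recovers the set of
pure-strategy Nash equilibria (PSNE) exactly. Their main theorem states that
$\ell_1$-regularized logistic regression does so from $\BigO{k^4\log n}$ samples, for $n$
players and in-degree $k$. Its principal hypothesis is that payoffs at equilibria are strictly
positive. In \cite{gh17} they give the rate $\BigO{k^2\log n}$ for more general noise, along
with a lower bound of $\Omega(k\log n)$. In \cite{gh18} they treat polymatrix games, under a
condition involving the population gradient of the loss at the true parameters.

In this paper we determine how large the equilibrium payoffs must be for a guarantee of this
kind to hold, and we obtain the optimal rate when they are that large. Let $s$ be the number of
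\emph{swing players}: those whose payoff at some equilibrium is below one half of their
largest possible payoff. At a fixed signal level our results are as follows.
\begin{enumerate}[(i)]
\item If $s=0$, then a game with exactly the true PSNE set can be learned from $\BigO{\log n}$
samples in time $\BigO{n^2\log n}$ (Theorem \ref{thm:main}(a)). There is no dependence on $k$
and no eigenvalue condition. The number of samples is optimal (Theorem \ref{thm:lower}(a)).
\item The constant one half is sharp. With any smaller constant, $2^{\Omega(n)}$ samples are
needed for $k=2$ (Theorem \ref{thm:sharp}). The games that show this satisfy the hypotheses of
the main theorem of \cite{gh16}, so that theorem is false as stated (Corollary
\ref{cor:refute}). A stronger hypothesis than positivity is therefore unavoidable.
\item If $s\ge1$ and $2^{sk}\le\sqrt n-2$, then a game with the true PSNE set can be learned
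from $\BigO{k2^{sk}\log n}$ samples in time $n^{k+\BigO{1}}$ (Theorem \ref{thm:main}(b)).
For $k\ge3$, every method needs $\Omega(k(2^k-1)^s\log n)$ samples (Theorem
\ref{thm:lower}(b)). In particular, a single swing player makes the sample complexity
exponential in $k$.
\end{enumerate}
The upper bounds come from a structural fact. The PSNE set is the product of a \emph{core}
with at most $2^{sk}$ states and of \emph{blocs} of players who can reverse their actions
together, independently of everyone else. The number of equilibria can still be exponential
in $n$.

Several of our tools come from other areas. We use the ternary discriminator of Pixley
\cite{pixley71} as a closure operation, in the manner of the algebraic theory of constraint
satisfaction \cite{jeavons97}. It is classical that a Boolean relation closed under this
operation is defined by constants, equalities and disequalities. What we add is the link to
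payoffs and the extension to swing players. Our test for blocs is a variant of Valiant's
elimination of clauses \cite{valiant84}. Feng et al.\ \cite{feng25} analyze that algorithm for
the exact learning of CNF formulas from noiseless uniform solutions, and they also derive
exponential lower bounds from rare patterns, as we do in Theorem \ref{thm:sharp}. Finally,
turning a list of equilibria into a game amounts to building a threshold network with no
spurious fixed points. Ruz \cite{ruz26} gives a gradient-based heuristic for this task.
Lemma \ref{lem:realize} solves it exactly, in polynomial time, for any list of at most
$\sqrt n-2$ joint actions, if indifferent players are counted as best responding.

Sections \ref{sec:prelim} and \ref{sec:problem} fix the notation and the learning problem.
Section \ref{sec:results} contains the method, its analysis and the lower bounds. Section
\ref{sec:random} treats the random games used in the experiments of \cite{gh16}, and Section
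\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}
Logarithms are natural unless a base is shown. Besides Hoeffding's inequality, we use the
Chernoff bound: a binomial variable with mean $\mu$ is at most $\mu/2$ with probability at
most $e^{-\mu/8}$.

\subsection{Linear Influence Games}
A linear influence game (LIG) $\Gm$ has players $V=\{1,\dots,n\}$ and joint actions
$\x\in\{-1,+1\}^n$. Player $i$ has a \emph{field} $h_i$, which is an affine function that does
not involve $x_i$, and a payoff $u_i$:
\[
h_i(\x)=\sum_{j\ne i}w_{ij}x_j-b_i,\qquad u_i(\x)=x_ih_i(\x).
\]
The \emph{parents} of $i$ are the players $j$ with $w_{ij}\ne0$, and their number is the
\emph{in-degree} of $i$. Player $i$ \emph{best responds} at $\x$ if $u_i(\x)\ge0$. The PSNE
set $\NE(\Gm)$ consists of the joint actions at which all players best respond. For an affine
function $F$, let $\|F\|_1$ be the sum of the absolute values of its coefficients, including
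the constant term. Then $\max_{\x}u_i(\x)=\|h_i\|_1$.

We often append a coordinate $x_0=1$ and put $w_{i0}=-b_i$. For $D\subseteq V$, we write
$\x_D$ for the restriction of $\x$ to $D$, and $\x^D$ for $\x$ with the actions in $D$ reversed.

\subsection{Blocs and the Core}
Let $\NE^*$ be a nonempty PSNE set. Two players $i,j$ are \emph{linked} if $x_ix_j$ is
constant on $\NE^*$. This is an equivalence relation. An equivalence class $D$ is a
\emph{bloc} if $\x^D\in\NE^*$ for every $\x\in\NE^*$. The players in no bloc form the
\emph{core} $V_0$. The set of \emph{core states} is $\Core=\{\x_{V_0}:\x\in\NE^*\}$, and we put
$r=|\Core|$, with $r=1$ if $V_0$ is empty. On a bloc $D$, the equilibria take just two values
$\pm\sigma_D$, and each bloc can be reversed separately. Hence
\begin{equation}
\NE^*=\Core\times\prod_{D\text{ a bloc}}\{\sigma_D,-\sigma_D\}. \label{eq:product}
\end{equation}

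\section{Problem Formulation}
\label{sec:problem}
We use the observation model of \cite{honorio15,gh16}. An unknown game has PSNE set $\NE^*$,
of density $f=|\NE^*|/2^n\in(0,1)$. The data set $\Data$ consists of $m$ independent joint
actions. Each is uniform on $\NE^*$ with probability $q\in(f,1)$, and uniform on the
complement otherwise. Equivalently, each has the distribution
\begin{equation}
\nu\,\Unif(\NE^*)+(1-\nu)\,\Unif(\{-1,+1\}^n),\qquad \nu=\frac{q-f}{1-f}. \label{eq:model}
\end{equation}
We call $\nu$ the \emph{signal level}; it satisfies $q-f\le\nu\le q$. A sample is a
\emph{signal sample} or a \emph{noise sample} according to the component of \eqref{eq:model}
that produced it. The learner is not told which.

Games with the same PSNE set cannot be told apart from such data. The goal, as in \cite{gh16},
is to return an LIG $\widehat{\Gm}$ with $\NE(\widehat{\Gm})=\NE^*$, with probability at least
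$1-\delta$ for a given $\delta\in(0,1)$. Our lower bounds also apply to estimators that may
return any description of a set.

\section{Method and Results}
\label{sec:results}
Our method estimates the decomposition \eqref{eq:product} and then builds a game from it.
It starts from the \emph{correlation graph} of a batch of $\ell$ samples. This graph has
vertices $0,1,\dots,n$. Let $\widehat\mu_{ij}$ be the average of $x_ix_j$ over the batch. We
join $i$ and $j$ by an edge of sign $\sign(\widehat\mu_{ij})$ if
\[
|\widehat\mu_{ij}|>\tau,\qquad \tau=\sqrt{\frac2\ell\log\frac{16n^2}{\delta}}.
\]
For games without swing players this graph is all we need. The general method takes $k$ and
$\delta$ as input, splits $\Data$ into halves $\Data_1$ and $\Data_2$, and has three steps.

\paragraph{Step 1: remove the noise.}
Let $\Match$ be a maximal matching among the vertices $1,\dots,n$ in the correlation graph of
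$\Data_1$. Keep a sample $\x\in\Data_2$ if at least one of the following holds:
\begin{enumerate}[(F1)]
\item $\sum_{i=1}^nx_iy_i\ge n/10$ for some $\y\in\Data_1$;
\item $|\Match|\ge3n/10$, and $x_ix_j=\sign(\widehat\mu_{ij})$ for at least $4/5$ of the edges
$\{i,j\}\in\Match$.
\end{enumerate}

\paragraph{Step 2: find the blocs and the core.}
Put $i$ and $j$ in the same class if $x_ix_j$ is constant on the kept samples. A
\emph{pattern} is an assignment of actions to at most $k+1$ players. Let
\[
L=\left\lceil\log_2\frac{8n(3n)^{k+1}}{\delta}\right\rceil .
\]
Reject a class $D$ if some pattern occurs in at least $L$ kept samples, while the same pattern
with its actions in $D$ reversed occurs in none. Report the classes that were not rejected as
the blocs, reading each $\sigma_D$ from any kept sample. Report the restrictions of the kept
samples to the other players as the core states.

\paragraph{Step 3: build a game.}
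If at most $\sqrt n-2$ core states were reported, apply the construction of Lemma
\ref{lem:realize}.

\subsection{Assumptions}
We retain the positivity assumption of \cite{gh16}, and call a game \emph{strict} if it
satisfies it.
\begin{assumption}
\label{ass:strict}
$u_i(\x)>0$ for every player $i$ and every $\x\in\NE^*$.
\end{assumption}
In a strict game every bloc has at least two players, because reversing $x_i$ alone reverses
the sign of $u_i$.

Multiplying a field by a positive constant does not change the equilibria. We therefore
measure payoffs relative to their largest possible value:
\[
\gamma_i=\frac{\min_{\x\in\NE^*}u_i(\x)}{\|h_i\|_1}\in(0,1].
\]
Player $i$ is a \emph{swing player} if $\gamma_i<1/2$. Thus a player is not a swing player if,
at every equilibrium, at least three quarters of the total weight in its field supports its
action. Let $\Class(n,k,s)$ be the set of strict $n$-player LIGs that have an equilibrium,
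in-degree at most $k$, and at most $s$ swing players. The class $\Class(n,k,n)$ contains all
the games covered by the main theorem of \cite{gh16}.

\subsection{Theoretical Guarantees}
We first show that a game with few swing players has few core states. We then analyze the
three steps of the method in terms of the number $r$ of core states, and combine the results.

\subsubsection{Structure of the PSNE Set}
For joint actions $\x,\y,\z$, define the discriminator $[\x,\y,\z]$ coordinatewise by
\[
[\x,\y,\z]_j=\maj(x_j,-y_j,z_j)=
\begin{cases}x_j&\text{if }y_j=z_j,\\ z_j&\text{if }y_j\ne z_j.\end{cases}
\]
Let $B$ be the set of all parents of swing players.

\begin{lemma}
\label{lem:closure}
In a strict game, if $\x,\y,\z\in\NE^*$ and $\y_B=\z_B$, then $[\x,\y,\z]\in\NE^*$.
\end{lemma}
\begin{proof}
Let $\tv=[\x,\y,\z]$. First let $i$ be a swing player. By Assumption \ref{ass:strict},
$y_i=\sign h_i(\y)=\sign h_i(\z)=z_i$. So $\tv$ agrees with $\x$ on $i$ and on its parents, and
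$u_i(\tv)=u_i(\x)>0$.

Now let $\gamma_i\ge1/2$. We include the coordinate $0$ in all vectors; the majority formula
gives $t_0=1$, as it should. For $\mathbf a\in\{-1,+1\}^{n+1}$ let
$N(\mathbf a)=\{j\ne i:w_{ij}a_ia_j<0\}$. Then $N(-\mathbf a)=N(\mathbf a)$, and if $a_0=1$,
\[
u_i(\mathbf a)=\|h_i\|_1-2\sum_{j\in N(\mathbf a)}|w_{ij}|.
\]
Hence each of $N(\x)$, $N(-\y)$ and $N(\z)$ has total weight at most $\|h_i\|_1/4$.

At least two of the vectors $\x,-\y,\z$ agree with $\tv$ at coordinate $i$. Call them
$\mathbf a$ and $\mathbf a'$. If $w_{ij}\ne0$ and $j\notin N(\mathbf a)\cup N(\mathbf a')$, then
$a_j=a'_j=\sign(w_{ij})t_i$. The majority $t_j$ takes the same value, so $j\notin N(\tv)$.
Therefore $N(\tv)\subseteq N(\mathbf a)\cup N(\mathbf a')$ has weight at most $\|h_i\|_1/2$,
and $u_i(\tv)\ge0$.
\end{proof}

\begin{lemma}
\label{lem:core}
Every game in $\Class(n,k,s)$ has $r\le2^{sk}$ core states.
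\end{lemma}
\begin{proof}
Write $\Delta(\y,\z)=\{j:y_j\ne z_j\}$. Let $\mathcal F$ be the family of all sets
$\Delta(\y,\z)$ with $\y,\z\in\NE^*$ and $\y_B=\z_B$. We claim that every player $j$ who lies
in a member of $\mathcal F$ lies in a bloc.

Let $D=\Delta(\y,\z)$ be minimal among the members of $\mathcal F$ that contain $j$, and let
$\x$ be any equilibrium. By Lemma \ref{lem:closure}, $\x'=[\x,\y,\z]$ and $\x''=[\x,\z,\y]$
are equilibria. They agree with $\x$ outside $D$, and in particular on $B$. On $D$ they equal
$-\y_D$ and $\y_D$ respectively. So $\Delta(\x,\x')$ and $\Delta(\x,\x'')$ are disjoint members
of $\mathcal F$ whose union is $D$. By minimality, the one that contains $j$ is all of $D$.
It follows that $\x_D=\pm\y_D$ and that $\x^D\in\{\x',\x''\}\subseteq\NE^*$.

Since $\x$ was arbitrary, the players of $D$ are linked to each other, and reversing $D$
preserves $\NE^*$. The latter also shows that no player outside $D$ is linked to them. So $D$
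is a bloc, which proves the claim.

Consequently, two equilibria that agree on $B$ agree on $V_0$, and $r\le2^{|B|}\le2^{sk}$.
\end{proof}

\subsubsection{Separating Signal from Noise}
The next lemma shows that the blocs appear as cliques in the correlation graph.

\begin{lemma}
\label{lem:graph}
Let $\nu\in(0,1]$ and $\ell>8\nu^{-2}\log(16n^2/\delta)$. With probability at least
$1-\delta/8$, the correlation graph of $\ell$ samples has the following two properties.
If $x_ix_j$ is constant on $\NE^*$, then $\{i,j\}$ is an edge with that sign. No edge joins a
bloc to a vertex outside it.
\end{lemma}
\begin{proof}
There are at most $n^2$ pairs of vertices. By Hoeffding's inequality, all $\widehat\mu_{ij}$
are within $\tau$ of their means, except with probability
$2n^2e^{-\ell\tau^2/2}=\delta/8$. Also $\tau<\nu/2$. If $x_ix_j$ is constant on $\NE^*$, the
mean is $\nu$ times that constant. If $i$ is in a bloc and $j$ is outside it, the mean is $0$
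by \eqref{eq:product}.
\end{proof}

For the general method we assume that $m$ is even and that
\begin{equation}
\max\left\{\frac{16r}{\nu}(L+\log r),\ \frac{16}{\nu^2}\log\frac{16n^2}{\delta}\right\}
<m\le\frac{\delta}{3}\,e^{n/400}. \label{eq:samples}
\end{equation}
The upper limit on $m$ can be met by discarding samples, provided that the interval is not
empty. We have not tried to optimize the constants. In the next two proofs, $\ell=m/2$.

\begin{lemma}
\label{lem:filter}
If the game is strict and \eqref{eq:samples} holds, then with probability at least
$1-3\delta/8$, Step 1 keeps exactly the signal samples of $\Data_2$.
\end{lemma}
\begin{proof}
Condition on $\Data_1$ and let $\x$ be a noise sample. By Hoeffding's inequality, $\x$
satisfies (F1) with probability at most $\ell e^{-n/200}$. The products $x_ix_j$ along a
matching are independent uniform signs, so $\x$ satisfies (F2) with probability at most
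$\exp(-2(3/10)^2\cdot3n/10)\le e^{-n/200}$. Thus the probability that some noise sample is
kept is at most $m^2e^{-n/200}\le\delta/8$.

For the signal samples, suppose first that $|V_0|<n/10$. On the event of Lemma
\ref{lem:graph}, each bloc $D$ is a clique and a connected component. So $\Match$ has
$\lfloor|D|/2\rfloor\ge|D|/3$ edges in $D$. In total it has at least $3n/10$ edges inside
blocs, and at most $n/20$ other edges. Every equilibrium agrees with the signs of all edges
inside blocs, and these make up at least $6/7$ of $\Match$. Hence every equilibrium satisfies
(F2).

Suppose next that $|V_0|\ge n/10$, and fix an equilibrium $\x$. By \eqref{eq:product}, a
uniform equilibrium $\y$ has the same core state as $\x$ with probability $1/r$. Independently
of this, $\sum_{i\notin V_0}x_iy_i$ is symmetric about zero. So each sample of $\Data_1$
witnesses (F1) for $\x$ with probability at least $\nu/(2r)$. The expected number of signal
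samples that are not kept is therefore at most
\[
\nu\ell\,e^{-\nu\ell/(2r)}\le2r\,e^{-\nu\ell/(4r)}\le\delta/8.
\]
Here we used $te^{-t}\le e^{-t/2}$, and then $\nu\ell/r\ge8(L+\log r)$ and
$L\ge\log(16/\delta)$.
\end{proof}

\subsubsection{Recovering the PSNE Set}
A pattern that involves blocs can have probability as small as about $2^{-k}/r$, and may then be
missing from the data by chance. Step 2 avoids paying for this factor $2^k$, because it treats
a missing pattern as evidence only when the reversed pattern is frequent.

\begin{lemma}
\label{lem:blocs}
If the in-degree is at most $k$ and \eqref{eq:samples} holds, then with probability at least
$1-3\delta/8$, Step 2 applied to the signal samples of $\Data_2$ returns the decomposition
\eqref{eq:product}.
\end{lemma}
\begin{proof}
We show that each of three events fails with probability at most $\delta/8$.

\emph{The classes are correct.} Linked players are always put in the same class. Suppose that
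$i$ and $j$ are not linked. Under $\Unif(\NE^*)$, each value of $x_ix_j$ has probability at
least $1/r$ if both players are in the core, and $1/2$ otherwise. So all such values are seen,
except with probability $n^2e^{-\nu\ell/(2r)}\le\delta/8$.

\emph{Every core state is seen at least $L$ times.} Each count is binomial with mean
$\nu\ell/r\ge8(L+\log r)$. By the Chernoff bound, the failure probability is at most
$re^{-L-\log r}\le\delta/8$.

\emph{No bloc meets the rejection criterion.} Fix a bloc $D$ and a pattern. We may assume that
the pattern involves a player of $D$, since otherwise it equals its reversal. The pattern and
its reversal are then disjoint events of equal probability. Given that $N\ge L$ signal samples
show one of the two, all of them show the first with probability $2^{-N}\le2^{-L}$. There are
at most $n$ blocs and at most $(3n)^{k+1}$ patterns, so the union bound gives $\delta/8$.

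Assume that the three events hold, and let $D$ be a class that is not a bloc. Then
$D\subseteq V_0$, and there are $\x\in\NE^*$ and a player $i$ with $u_i(\x^D)<0$. Let $T'$
consist of $i$ and its parents, and let $T=T'\cap V_0$. The pattern $\x_T$ occurs at least $L$
times, because the core state of $\x$ does.

Suppose that an equilibrium $\y$ agreed with $\x^D$ on $T$. By \eqref{eq:product}, the joint
action that equals $\y$ on $V_0$ and $\x$ elsewhere would be an equilibrium. It would agree
with $\x^D$ on $T'$ and so give $i$ a negative payoff, a contradiction. Thus the reversed
pattern never occurs, and $D$ is rejected. The rejected classes therefore make up exactly
$V_0$, and all core states have been seen.
\end{proof}

It remains to express the recovered set as the PSNE set of a game. Fitting each player
separately can create extra equilibria. For instance, if four players always agree, the fit
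may split them into two pairs that copy each other. The following construction chooses the
fields jointly, and it adds no players.

\begin{lemma}
\label{lem:realize}
Partition $V$ into a set $V_0$ and any number of sets $D$ of size at least two. Let
$S=\Core\times\prod_D\{\sigma_D,-\sigma_D\}$, where $\Core\subseteq\{-1,+1\}^{V_0}$ is an
arbitrary set of $r\ge1$ points. If $n\ge(r+2)^2$, then an LIG with PSNE set exactly $S$ can be
constructed in time $\poly(n)$. If $S$ is the PSNE set of some strict game, then the
constructed game can be made strict.
\end{lemma}
\begin{proof}
Until the last paragraph, all affine functions have integer coefficients.

\emph{Groups.} A \emph{group} is a nonempty set $A$ of players, together with a linear form
$R_A(\x)=\sum_{a\in A}\alpha_ax_a$ that vanishes on $S$ and has all $\alpha_a\ne0$. Put
$\epsilon_a=\sign(\alpha_a)$. We will use the following fact repeatedly:
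\begin{equation}
\text{if $\epsilon_ax_a=e$ for all $a\in A$, then $R_A(\x)\ne0$ and $\sign R_A(\x)=e$.}
\label{eq:unanimous}
\end{equation}
Any $r+1$ players of $V_0$ contain a group, because their actions over $\Core$ are $r+1$
vectors in $\mathbb Q^r$. Gaussian elimination finds one. Any two players $i,j$ of the same
set $D$ form a group, with the form $\sigma_ix_i-\sigma_jx_j$. So the number of disjoint groups
we can find is at least
\[
\left\lfloor\frac{|V_0|}{r+1}\right\rfloor+\frac{n-|V_0|}{3}>\frac{n}{r+2}-1\ge r+1.
\]
Choose $r+2$ disjoint groups, and name them $P$, $Q$ and $A_{\cv}$ for $\cv\in\Core$.

Let $a$ belong to a chosen group $A$, and let $F$ be an affine function in which $x_a$ has
coefficient $F_a$. Define $F^{(a)}=|\alpha_a|F-\epsilon_aF_aR_A$. This function does not
involve $x_a$, and it equals $|\alpha_a|F$ wherever $R_A=0$.

\emph{Inequalities for the core.} Build a decision tree by splitting $\Core$ on a coordinate
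where its elements differ, and recursing until one element remains. Let $T_{\cv}$ be the set of
coordinates queried on the path to the leaf $\cv$. Every joint action reaches exactly one leaf,
and it reaches $\cv$ if and only if it agrees with $\cv$ on $T_{\cv}$. Put
\[
g_{\cv}(\x)=n\sum_{j\in T_{\cv}}(1-c_jx_j)-\sum_{j\in V_0}(1-c_jx_j),
\]
and note that $g_{\cv}(\x)\le2n^2$. If $\x$ does not reach $\cv$, then $g_{\cv}(\x)\ge0$. If it
does, then $g_{\cv}(\x)\ge0$ exactly when $\x_{V_0}=\cv$. Hence $\x_{V_0}\in\Core$ if and only
if $g_{\cv}(\x)\ge0$ for all $\cv$.

\emph{A single equation.} Let $e_1,e_2,\dots$ list the forms $R_{A_{\cv}}$ and the forms
$\sigma_ix_i-\sigma_jx_j$ for $i,j$ in a common set $D$. We combine them by the usual
aggregation of integer equations: put $\Lambda=1+\max_t\|e_t\|_1$ and $E=\sum_t\Lambda^te_t$.
If $t$ is the first index with $e_t(\x)\ne0$, then $E(\x)$ is not divisible by
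$\Lambda^{t+1}$. So $E(\x)=0$ if and only if all $e_t(\x)=0$.

\emph{The game.} Let $M=1+\max_{a\in P}\|E^{(a)}\|_1$, and define
\[
h_a=\begin{cases}
\epsilon_a\bigl(MR_Q+E^{(a)}\bigr)&\text{if }a\in P,\\
-\epsilon_aR_P&\text{if }a\in Q,\\
\epsilon_a\bigl(g_{\cv}+n^2(\epsilon_ax_a-1)\bigr)^{(a)}&\text{if }a\in A_{\cv},\\
0&\text{otherwise.}
\end{cases}
\]
No $h_a$ involves $x_a$, and all coefficients have $\poly(n)$ bits.

We claim that all players of $P\cup Q$ best respond at $\x$ if and only if $R_P=R_Q=E=0$ at
$\x$. If these forms vanish, then so do the fields of these players. Conversely, suppose that
these players best respond. If $R_Q\ne0$ has sign $e$, then the choice of $M$ forces
$\epsilon_ax_a=e$ on $P$. By \eqref{eq:unanimous}, $R_P$ has sign $e$. This forces
$\epsilon_ax_a=-e$ on $Q$, so $R_Q$ has sign $-e$, a contradiction. Hence $R_Q=0$. If
$R_P\ne0$, then $\epsilon_ax_a$ is constant on $Q$, which contradicts $R_Q=0$. Hence $R_P=0$.
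Now $h_a=\epsilon_a|\alpha_a|E$ for $a\in P$. If $E\ne0$, then $\epsilon_ax_a$ is constant on
$P$, which contradicts $R_P=0$. This proves the claim.

Next suppose that $E(\x)=0$, so that $R_{A_{\cv}}(\x)=0$. For $a\in A_{\cv}$ we then have
\[
u_a(\x)=\begin{cases}|\alpha_a|\,g_{\cv}(\x)&\text{if }\epsilon_ax_a=1,\\
|\alpha_a|\,(2n^2-g_{\cv}(\x))\ge0&\text{if }\epsilon_ax_a=-1.\end{cases}
\]
By \eqref{eq:unanimous}, the first case occurs for some $a$. So all players of $A_{\cv}$ best
respond if and only if $g_{\cv}(\x)\ge0$.

The PSNE set is therefore defined by $R_P=R_Q=E=0$ and $g_{\cv}\ge0$ for all $\cv$. These
conditions hold on $S$. Conversely, they imply that $\x_{V_0}\in\Core$ and that
$\x_D=\pm\sigma_D$ for all $D$. So the PSNE set is $S$.

\emph{Strictness.} Suppose that $S$ is the PSNE set of a strict game. For each $i$ we find an
affine function $f_i$, not involving $x_i$, with $x_if_i(\x)>0$ on $S$. For $i\in D$, take
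$\sigma_i\sigma_jx_j$ for another $j\in D$. For $i\in V_0$, solve the linear program
$c_if_i(\cv)\ge1$, $\cv\in\Core$, over functions of $\x_{V_0\setminus\{i\}}$. It is feasible:
substitute $\x_D=\sigma_D$ for all $D$ in the field of the strict game, and rescale. Scale each
$f_i$ so that $\|f_i\|_1\le1/2$, and use the fields $h_i+f_i$. On $S$, all payoffs become
positive. At a point outside $S$, some payoff was at most $-1$, and it stays negative.
\end{proof}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let the true game belong to $\Class(n,k,s)$.
\begin{enumerate}[(a)]
\item If $s=0$ and $m>8\nu^{-2}\log(16n^2/\delta)$, then a game $\widehat\Gm$ can be computed
in time $\BigO{mn^2}$ such that, with probability at least $1-\delta$, it is strict, has
in-degree at most one, and satisfies $\NE(\widehat\Gm)=\NE^*$. This holds for every $k$.
\item For every $s$, the number of core states is $r\le2^{sk}$. If \eqref{eq:samples} holds,
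then with probability at least $1-\delta$, Steps 1 and 2 return $\NE^*$ in the form
\eqref{eq:product}. If moreover $r\le\sqrt n-2$, then on the same event Step 3 returns a strict
LIG $\widehat\Gm$ with $\NE(\widehat\Gm)=\NE^*$. The running time is $n^k\poly(n,m)$.
\end{enumerate}
In particular, if $k\ge1$, $2^{sk}\le\sqrt n-2$ and $n\ge C\log(2/(\nu\delta))$ for a suitable
absolute constant $C$, then a game with the true PSNE set is learned from
\[
\BigO{\frac{2^{sk}}{\nu}\Bigl(k\log n+\log\frac1\delta\Bigr)+\frac1{\nu^2}\log\frac n\delta}
\quad\text{samples.}
\]
\end{theorem}
\begin{proof}
(a) By Lemma \ref{lem:core}, $r=1$, so each core player has the same action in all equilibria.
On the event of Lemma \ref{lem:graph}, the correlation graph of $\Data$ is a disjoint union of
correctly signed cliques: one on $V_0\cup\{0\}$ and one on each bloc. Give each neighbor $i$ of
vertex $0$ the constant field $\sign(\widehat\mu_{0i})$. In every other clique choose two players
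$a\ne a'$. Give each member $i\ne a$ the field $\sign(\widehat\mu_{ia})x_a$, and give $a$ the
field $\sign(\widehat\mu_{aa'})x_{a'}$. This game is strict, and its PSNE set is
\eqref{eq:product}.

(b) The bound on $r$ is Lemma \ref{lem:core}. By Lemmas \ref{lem:filter} and \ref{lem:blocs}
and a union bound, Steps 1 and 2 succeed with probability at least $1-3\delta/4$. Lemma
\ref{lem:realize} then gives the game. Step 2 examines $\BigO{n^{k+1}}$ sets of players, and
for each of them only the patterns that occur in the data. All other work is polynomial in $n$
and $m$.

For the last statement, $L=\BigO{k\log n+\log(1/\delta)}$ and $\log r\le\log n$. The left side
of \eqref{eq:samples} is polynomial in $n$, $1/\nu$ and $1/\delta$, so the interval contains the
required $m$ when $C$ is large enough.
\end{proof}

\begin{remark}[Other noise models]
Part (a) holds, with the same proof, if we observe $x_i=y_i\xi_i$, where $\y$ is uniform on
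$\NE^*$ and $\xi$ is any independent sign vector with $\mathbb E[\xi_i]\ge\nu$ and
$\mathbb E[\xi_i\xi_j]\ge\nu$. Indeed, $\mathbb E[x_ix_j]=\mathbb E[y_iy_j]\,\mathbb
E[\xi_i\xi_j]$ with $\xi_0=1$, so Lemma \ref{lem:graph} still applies. This covers the local
noise model of \cite{gh17}, where action $i$ is independently reported correctly with
probability $q_i>1/2$. There one takes $\nu=\min_i(2q_i-1)^2$.
\end{remark}

\begin{remark}[Sample complexity for weak signals]
\label{rem:weak}
The term in $\nu^{-2}$ can be dropped from \eqref{eq:samples} at a cost in time. Let
$\ell_0=\lfloor8\log(16n^2/\delta)\rfloor+1$. Compute a matching from every set of $\ell_0$
samples of $\Data_1$, and let (F2) hold if it holds for any of these matchings. By the Chernoff
bound and the first term of \eqref{eq:samples}, $\Data_1$ contains $\ell_0$ signal samples,
except with probability $\delta/8$, once that term is multiplied by a suitable constant.
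Lemma \ref{lem:graph} with $\nu=1$ applies to the first $\ell_0$ of them. The probability of
keeping a noise sample is now at most $m^{\ell_0+2}e^{-n/200}$. If this is at most $\delta/8$,
the rest of the proof is unchanged. The time for Step 1 grows by a factor of at most
$m^{\ell_0}$. For $s=0$ we may run this method with $k=1$, since by part (a) $\NE^*$ is the PSNE
set of a strict game of in-degree one.
\end{remark}

\subsubsection{Sharpness of the Payoff Threshold}
We next show that the constant $1/2$ in the definition of a swing player cannot be lowered.

\begin{theorem}
\label{thm:sharp}
Let $0<\gamma<1/2$ and $1\le s\le n/2-1$. There are two games in $\Class(n,2,s)$, both with
$\gamma_i\ge\gamma$ for all players, with the following property. For every $q$ admissible for
both games, every estimator that uses $m\le2^{s-2}$ samples fails to recover the PSNE set of
one of them with probability at least $3/8$.
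\end{theorem}
\begin{proof}
Let $\beta=(1/\gamma-1)/2>1/2$. Both games have two players $a,a'$ and $s$ further pairs of
players $j,j'$, with
\[
h_j=x_{j'}+\beta(x_a+1),\qquad h_{j'}=x_j.
\]
In $\Gm_0$ we set $h_a=h_{a'}=-1$. In $\Gm_1$ we set $h_a=x_{a'}$ and $h_{a'}=x_a$. Any
remaining players have the field $-1$.

If $x_a=-1$, then $j$ and $j'$ best respond exactly when $x_j=x_{j'}$, and then
$u_j=1=\gamma\|h_j\|_1$. If $x_a=+1$, then $h_j\ge2\beta-1>0$. This forces $x_j=x_{j'}=+1$, and
$u_j=\|h_j\|_1$. Every player other than these $s$ players $j$ has $\gamma_i=1$. So $\Gm_0$ has
$2^s$ equilibria, and $\Gm_1$ has these and exactly one more.

The uniform distributions on the two PSNE sets are at total variation distance $1/(2^s+1)$.
Those on their complements are at distance $1/(2^n-2^s)$. Both numbers are below $2^{-s}$, so
the two laws of $\Data$ are within distance $m2^{-s}\le1/4$. The two error probabilities
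therefore sum to at least $3/4$.
\end{proof}

Taking $s=\lfloor n/2\rfloor-1$ gives the bound $2^{\Omega(n)}$ announced in the introduction.

\begin{corollary}
\label{cor:refute}
Theorem 1 of \cite{gh16} is false as stated, even for constant $k$ and constant $q$.
\end{corollary}
\begin{proof}
That theorem uses the feature vector $\z=(x_i\x_{-i},x_i)$, restricted to the support of $h_i$,
which has size at most $k$. The quantity $\cmin$ is the least eigenvalue of
$\mathbb E[\eta(u_i(\x))\z\z^T]$, where $\eta(t)=(e^{t/2}+e^{-t/2})^{-2}$, and $\dmax$ is the
largest eigenvalue of $\mathbb E[\z\z^T]$. Let $\rhomin$ be the least equilibrium payoff, and
put
\[
\kappa=\frac1{1+e^{\rhomin}},\qquad K=\frac{5\cmin^2}{32k\dmax}-\nu\kappa,\qquad
\varepsilon_m=\sqrt{\frac2m\log\frac{6n^2}\delta}.
\]
The theorem asserts exact recovery by logistic regression with penalty $\lambda$, with
probability $1-\delta$, if $\rhomin\ge5\cmin/\dmax$, if
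$\nu\kappa+\varepsilon_m\le\lambda\le2K+\nu\kappa-\varepsilon_m$, and if $m$ exceeds a threshold
of order $(K^{-2}+k/\cmin+k/(1-\nu))\log(n/\delta)$.

Take the games of Theorem \ref{thm:sharp} with $\beta=1$ and $n=2s+2$, and double all fields.
The supports, including the bias, have size at most $k=3$. Also $\|h_i\|_1\le6$ and
$\rhomin=2$. Put $c_0=\eta(6)/2$, $A=5c_0^2/288$ and $q=A/2$, which is admissible for large $n$.
The noise component of \eqref{eq:model} has weight at least $1/2$, and under it
$\mathbb E[\z\z^T]$ is the identity. Hence $c_0\le\cmin\le1/4$ and $1\le\dmax\le3$.

It follows that $\rhomin>5\cmin/\dmax$ and $K\ge A-\nu\kappa\ge A/2$. The single choice
$\lambda=A$ is allowed for both games once $\varepsilon_m\le A/2$. With $\delta=1/4$, one
estimator would thus recover both PSNE sets from $\BigO{\log n}$ samples. This contradicts
Theorem \ref{thm:sharp} for large $n$.
\end{proof}

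Two steps in \cite{gh16} account for the discrepancy. Its Lemma 2 bounds the coordinates of
the expected gradient only from above, and the proof of its Theorem 1 checks only the inclusion
$\NE^*\subseteq\NE(\widehat\Gm)$. The two games also satisfy Assumptions 1 and 2 of
\cite{gh17}, so those assumptions alone do not give a logarithmic sample complexity either.

\subsubsection{Optimality of the Number of Samples}
We use Fano's inequality \cite{cover06} in the following form. Suppose that $N$ distributions
$p_J$ satisfy $\KL(p_J\|p_0)\le d$ for a common $p_0$. If an estimator identifies every $J$
from $m$ samples with probability at least $1/2$, then
\begin{equation}
md+\log2\ge\tfrac12\log N. \label{eq:fano}
\end{equation}

\begin{theorem}
\label{thm:lower}
There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$ and
$\nu\in(0,1)$. Suppose that an estimator, which may know $\nu$, recovers the PSNE set of every
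game in $\Class(n,k,s)$ from $m$ samples with probability at least $1/2$.
\begin{enumerate}[(a)]
\item If $k\ge1$ and $s\ge0$, then $m\ge c\,\nu^{-1}\log n$.
\item If $3\le k\le\sqrt n$ and $1\le s\le n/(6k)$, then $m\ge c\,\nu^{-1}k(2^k-1)^s\log n$.
\end{enumerate}
\end{theorem}
\begin{proof}
A \emph{pair} consists of two players, each of whose fields is the action of the other. Both have
$\gamma_i=1$. Players not mentioned below have the field $-1$.

(a) Let $t=\lfloor n/2\rfloor$, and pair the first $t$ players with the next $t$ in any of the
$t!$ possible ways. These games have distinct PSNE sets. Let $p_0$ be uniform on
$\{-1,+1\}^n$. By convexity of the divergence, \eqref{eq:fano} applies with $d=\nu n\log2$.
The claim follows from $\log t!\ge t\log(t/e)$.

(b) We use two more devices. A \emph{gate} with a set $I$ of inputs is a player with the field
$\sum_{j\in I}x_j-|I|+1$. This field never vanishes, and it is positive exactly when all inputs
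play $+1$. A \emph{comparator} on players $a,a'$ consists of two new players $e,e'$ with
\[
h_e=2(x_a+x_{a'})+x_{e'},\qquad h_{e'}=2(x_a+x_{a'})-x_e.
\]
If $x_a\ne x_{a'}$, then $e$ and $e'$ play matching pennies and cannot both best respond.
If $x_a=x_{a'}$, then both must play $x_a$, and they earn $5$ and $3$ out of a maximum of $5$.
So a comparator enforces $x_a=x_{a'}$ and contains no swing player. The same holds if $x_{a'}$
is replaced by the constant $-1$.

Take gates $G_1,\dots,G_{s-1}$. Each has $k$ inputs, one from each of $k$ pairs of its own.
Put a comparator on every two consecutive gates of this list. Add a pool of
$\lfloor n/4\rfloor$ further pairs. For a set $J$ of $k-1$ pairs of the pool, the game $\Gm_J$
has a last gate $G_s$. Its inputs are one player from each pair in $J$, together with $G_1$ if
$s\ge2$. A final comparator forces $G_s$ to play $-1$. Outside the pool we have used at most
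$2ks+3s\le n/2$ players. Only gates can be swing players, so $\Gm_J\in\Class(n,k,s)$.

Let $S_0$ be the set of joint actions in which $G_s$ and the two players of the final comparator
play $-1$, and all other players best respond. This set does not depend on $J$. The set
$\NE(\Gm_J)$ is obtained from $S_0$ by deleting the points at which all inputs of $G_s$ play
$+1$. These sets are distinct for distinct $J$.

Let $\theta$ be the fraction of $S_0$ that is deleted. If $s=1$, then $\theta=2^{1-k}$. If
$s\ge2$, then the first $s-1$ gates must agree. They all play $-1$ for $(2^k-1)^{s-1}$
configurations of their pairs, and they all play $+1$ for one. Hence
$\theta=2^{1-k}/((2^k-1)^{s-1}+1)$. In both cases $\theta\le1/4$ and $\theta\le2(2^k-1)^{-s}$.

Let $p_J$ be the distribution \eqref{eq:model} for $\Gm_J$, and let $p_0$ be the same mixture
with $S_0$ in place of the PSNE set. By convexity,
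\[
\KL(p_J\|p_0)\le\nu\log\frac1{1-\theta}\le2\nu\theta\le\frac{4\nu}{(2^k-1)^s}.
\]
The number $N$ of sets $J$ satisfies
$\log N\ge(k-1)\log(\lfloor n/4\rfloor/k)=\Omega(k\log n)$, because $k\le\sqrt n$. Now apply
\eqref{eq:fano}.
\end{proof}

Within each of these two families all games have the same number of equilibria. The bounds
therefore also hold when $q$ is known.

\begin{remark}[Optimal sample complexity]
Fix $\delta\le1/2$, and let $\nu\ge n^{-\BigO{1}}$. By Theorems \ref{thm:main} and
\ref{thm:lower} and Remark \ref{rem:weak}, the minimax sample complexity of $\Class(n,k,s)$ is
\[
\begin{cases}
\Theta(\nu^{-1}\log n)&\text{if $s=0$ and $k\ge1$,}\\
\Theta(\nu^{-1}k2^{sk}\log n)&\text{if $k\ge3$, $1\le s\le2^k$ and $2^{sk}\le\sqrt n-2$.}
\end{cases}
\]
The second line uses $(1-2^{-k})^s\ge1/4$. The implied constants do not depend on $k$ or $s$.
For fixed $\nu$ these rates are attained by Theorem \ref{thm:main} itself, in time
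$\BigO{n^2\log n}$ and $n^{k+\BigO{1}}$ respectively. The bound $\Omega(k\log n)$ of \cite{gh17}
is a worst case over games and noise distributions, and does not conflict with the first line.
\end{remark}

\section{Random Games}
\label{sec:random}
The simulations in \cite{gh16} give each player $k$ random parents of weight $-1$ and zero
bias, with $k$ odd. For $k=1$ these games have no swing players. For $k\ge3$ they can have
many. We show that for fixed $k$ such games are nevertheless easy to learn, because they tend
to have few equilibria. Moments of the number of fixed points of sparse random networks are
studied in depth by Marcus et al.\ \cite{marcus26}; a short non-asymptotic bound is enough here.

\begin{lemma}
\label{lem:random}
Fix for each player a bias and $k$ non-positive weights such that its field never vanishes.
Independently for each player, attach these weights to a uniformly random ordered $k$-tuple of
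distinct other players. Then $\mathbb E|\NE^*|\le2e^k$.
\end{lemma}
\begin{proof}
Let $a_i(j)$ be the probability that $h_i>0$ when exactly $j$ of the other players play $+1$.
Put $a_i(-1)=a_i(0)$ and $a_i(n)=a_i(n-1)$. Switching one player to $+1$ cannot increase $h_i$,
and changes it only if that player is a parent of $i$. Hence
\[
Z_i(j):=a_i(j-1)+\bigl(1-a_i(j)\bigr)\in\Bigl[1,\,1+\frac k{n-1}\Bigr],
\]
and $\pi_i(j):=a_i(j-1)/Z_i(j)$ is non-increasing in $j$. A joint action with $j$ entries $+1$
is an equilibrium with probability
\[
\prod_{i:x_i=+1}a_i(j-1)\prod_{i:x_i=-1}\bigl(1-a_i(j)\bigr)
\le\Bigl(1+\frac k{n-1}\Bigr)^n\prod_{i:x_i=+1}\pi_i(j)\prod_{i:x_i=-1}\bigl(1-\pi_i(j)\bigr).
\]
The prefactor is at most $2e^k$. Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, and
let $Y_j=|\{i:U_i\le\pi_i(j)\}|$. Summing over joint actions gives
$\mathbb E|\NE^*|\le2e^k\sum_{j=0}^n\Pr\{Y_j=j\}$. Since $Y_j$ is non-increasing in $j$, at most
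one $j$ satisfies $Y_j=j$. So the sum is at most $1$.
\end{proof}

\begin{theorem}
\label{thm:random}
Let $N\le\sqrt n-2$ and $8N\nu^{-1}\log(2N/\delta)\le m\le\sqrt{\delta2^n}$. For every LIG with
$1\le|\NE^*|\le N$, strict or not, a game with the same PSNE set can be learned in time
$\poly(n,m)$ with probability at least $1-\delta$. In the ensemble of Lemma \ref{lem:random},
the bound $|\NE^*|\le N$ holds with probability at least $1-2e^k/N$.
\end{theorem}
\begin{proof}
List the joint actions that occur at least twice. The count of each equilibrium is binomial
with mean at least $8\log(2N/\delta)>4$. By the Chernoff bound, all equilibria are listed,
except with probability $\delta/2$. Any other joint action is listed only if two noise samples
coincide, which has probability at most $m^22^{-n-1}\le\delta/2$. Apply Lemma
\ref{lem:realize} to the list, with $V_0=V$. The last statement follows from Lemma
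\ref{lem:random} and Markov's inequality.
\end{proof}

So fix $k$, $q$ and $\delta$. For all but a fraction $\delta$ of the graphs, either the game has
no equilibrium, in which case the observation model is undefined, or it is learned from a
number of samples that does not grow with $n$.

\section{Conclusion}
\label{sec:conclusion}
Exact recovery of the equilibria of a linear influence game has a sharp threshold at
equilibrium payoffs equal to half of the maximum. At or above it, $\Theta(\log n)$ samples are
necessary and sufficient for every in-degree. Below it, exponentially many samples can be
needed. With $s$ players below the threshold, the worst-case cost grows exponentially in $sk$.

Some questions remain. For $s>2^k$, our bounds differ by the factor $(1-2^{-k})^{-s}$. For
$s\ge1$, our running time is polynomial only for fixed $k$, and the game we return may be dense
and have large weights. When there are more than $\sqrt n-2$ core states, we return the PSNE set
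but not a game. Finally, we do not know whether the optimal dependence $1/\nu$ on a weak signal
can be attained in polynomial time.

\begin{thebibliography}{99}
\bibitem{kearns01} M. Kearns, M. Littman and S. Singh, ``Graphical models for game theory,''
in \emph{Uncertainty in Artificial Intelligence}, 2001.

\bibitem{irfan14} M. T. Irfan and L. E. Ortiz, ``On influence, stable behavior, and the most
influential individuals in networks: A game-theoretic approach,'' \emph{Artificial
Intelligence}, vol. 215, 2014.

\bibitem{honorio15} J. Honorio and L. Ortiz, ``Learning the structure and parameters of
large-population graphical games from behavioral data,'' \emph{Journal of Machine Learning
Research}, vol. 16, 2015.

\bibitem{honorio16} J. Honorio, ``On the sample complexity of learning graphical games,''
arXiv:1601.07243, 2016.

\bibitem{gh16} A. Ghoshal and J. Honorio, ``From behavior to sparse graphical games: Efficient
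recovery of equilibria,'' arXiv:1607.02959, 2016.

\bibitem{gh17} A. Ghoshal and J. Honorio, ``Learning graphical games from behavioral data:
Sufficient and necessary conditions,'' in \emph{Artificial Intelligence and Statistics}, 2017.
arXiv:1703.01218.

\bibitem{gh18} A. Ghoshal and J. Honorio, ``Learning sparse polymatrix games in polynomial time
and sample complexity,'' in \emph{Artificial Intelligence and Statistics}, 2018.
arXiv:1706.05648.

\bibitem{pixley71} A. F. Pixley, ``The ternary discriminator function in universal algebra,''
\emph{Mathematische Annalen}, vol. 191, 1971.

\bibitem{jeavons97} P. Jeavons, D. Cohen and M. Gyssens, ``Closure properties of
constraints,'' \emph{Journal of the ACM}, vol. 44, 1997.

\bibitem{valiant84} L. G. Valiant, ``A theory of the learnable,'' \emph{Communications of the
ACM}, vol. 27, 1984.

\bibitem{feng25} W. Feng, X. Yang, Y. Yu and Y. Zhang, ``Learning CNF formulas from uniform
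random solutions in the local lemma regime,'' arXiv:2511.02487, 2025.

\bibitem{ruz26} G. A. Ruz, ``A learning algorithm for threshold Boolean networks with
prescribed fixed points,'' arXiv:2609.20298, 2026.

\bibitem{cover06} T. M. Cover and J. A. Thomas, \emph{Elements of Information Theory}, 2nd ed.
Wiley, 2006.

\bibitem{marcus26} S. Marcus, A. M. Turner, G. Bunin and B. Derrida, ``Fixed points of Boolean
networks with sparse connections,'' arXiv:2603.01008, 2026.
\end{thebibliography}

\end{document}
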